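# Oracle Inequalities for Multiple Convex Penalties: Only Interpolation Makes Tuning Expensive

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization methods often have several penalty parameters, which are tuned over a continuum using a validation set. Known bounds on the cost of this search need curvature of the training criterion or special structure in the penalties. We treat least squares with $J$ arbitrary convex penalties, an arbitrary convex model class and an arbitrary covariate distribution. For sub-Gaussian errors with a density bounded below on a suitable interval, tuning over a polynomial range costs order $(J\log n+N)/n$. Here $N$ is the number of training points that the selected model nearly interpolates, so it can be read off the training residuals. Both terms are necessary. In particular, with just two weighted lasso penalties, every tuning method can be inconsistent while the oracle converges at the parametric rate.

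**Keywords:** cross-validation, exchangeability, interpolation, metric entropy, regularization

## 1 Introduction

Let $(x_i,y_i)$ be independent and identically distributed observations with

$$y_i=g^*(x_i)+\epsilon_i. \tag{1}$$

Let $\Theta$ be a convex subset of a vector space of any dimension, and let $\theta\mapsto g_\theta$ be a linear map into the functions of $x$. Given training data $T$ and nonrandom convex penalties $P_j:\Theta\to[0,\infty)$, the fitted model is $\hat g_\lambda=g_{\hat\theta_\lambda}$, where

$$\hat\theta_\lambda\in\arg\min_{\theta\in\Theta}\ \frac12\|y-g_\theta\|_T^2+\sum_{j=1}^J\lambda_jP_j(\theta). \tag{2}$$

This covers the lasso and its group versions, nuclear norm penalties, shape constraints, and additive models with Sobolev or total variation penalties. The vector $\lambda$ is usually chosen to minimize the error on held-out data, often by continuous optimization. Bengio (2000) asked how much overfitting this causes.

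For finitely many candidates, oracle inequalities give the answer (Györfi et al. 2002; van der Laan and Dudoit 2003; Wegkamp 2003). Lecué and Mitchell (2012) allow a continuum, provided the complexity of the fitted models can be bounded. Other results concern particular penalties with one parameter (Bellec and Yang 2020; Chetverikov et al. 2021). Pseudo-dimension bounds allow several parameters, but they need algebraic structure and grow at least linearly with the number of coefficients (Balcan et al. 2022; Le et al. 2026; Nguyen and Nguyen 2026).

The closest work is that of Feng and Simon (2016). They obtain a cost of order $J\log n/n$ after adding a ridge term to (2), and they leave the entropy of the unperturbed fits as an open question. Feng and Simon (2020) assume that predictions are Lipschitz in $\lambda$, and derive this from a curvature bound that must hold at every $\lambda$. The difficulty is that the squared loss has curvature only at the training points. Two fits can nearly agree there and differ greatly on the validation set.

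We show that this can make tuning expensive only when many training residuals are close to zero. We bound the entropy of the unperturbed fits, and the cost of tuning them, by $J\log n$ plus the number of such residuals. The bounds involve no curvature, smoothness, dimension or condition on the covariates. A matching lower bound shows that the extra term cannot be removed.

Section 2 states the upper bounds and Section 3 the lower bound. Section 4 is a discussion, and Section 5 contains all proofs.

## 2 Main Result

### 2.1 Training/Validation Split

Split $n$ observations into a training set $T$ and a validation set $V$, with sizes $n_T\ge2$ and $1\le n_V\le n_T$. For a set $A$ of observations, write $\langle f,g\rangle_A=|A|^{-1}\sum_{i\in A}f(x_i)g(x_i)$, with norm $\|\cdot\|_A$. The $L^2$ norm under the law of $x$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. We tune over

$$\Lambda=[\lambda_{\min},\lambda_{\max}]^J,\qquad\text{and put}\quad \ell=1+\log(\lambda_{\max}/\lambda_{\min}).$$

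We assume that (2) has a minimizer. Ties may be broken by any rule that depends only on $T$. All suprema and events below are assumed measurable. The letter $C$ denotes absolute constants, and $t>0$ is arbitrary.

**Condition 1.** There are $\sigma,b,h>0$ such that, for every $x$,

$$E[e^{v\epsilon}\mid x]\le e^{\sigma^2v^2/2}\quad\text{for all real }v,\qquad \Pr(\epsilon\in I\mid x)\ge h\,\mathrm{length}(I)\quad\text{for all intervals }I\subseteq[-b,b].$$

Gaussian errors satisfy this for every $b$. Note that $hb\le1/2$ always.

**Definition 1.** Let $L(\lambda)$ be the minimum value in (2). The number of nearly interpolated points is

$$N(\lambda,\eta)=\#\{i\in T:(y_i-\hat g_\lambda(x_i))^2\le\eta L(\lambda)\}.$$

The *tuning dimension* at $\lambda$ is

$$D(\lambda)=\inf_{0<\eta\le1}\Big\{N(\lambda,\eta)+J\log\frac{n_T\ell}{\eta}\Big\}. \tag{3}$$

Computing $D(\lambda)$ requires only the fit at $\lambda$. If $\ell$ is at most polynomial in $n$, then $D(\lambda)\le N(\lambda,n^{-c})+O(J\log n)$ for any fixed $c>0$. Also $D(\lambda)\ge\log n_T$.

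**Theorem 1.** *Suppose Condition 1 holds with $b\ge8\sigma$. Let $\hat\lambda$ minimize $\|y-\hat g_\lambda\|_V^2$ over $\Lambda$. With probability at least $1-5e^{-t}$,*

$$\|\hat g_{\hat\lambda}-g^*\|_V^2\le\Big(1+\frac{16\sigma}{b}\Big)\inf_{\lambda\in\Lambda}\|\hat g_\lambda-g^*\|_V^2+\frac{C\sigma}{h}\,\frac{D(\hat\lambda)+t}{n_V}. \tag{4}$$

*If $\hat\lambda$ minimizes the validation loss only up to an error $\zeta$, add $2\zeta$ to the right side.*

Neither $g^*$ nor the fits need be bounded. For $N(0,\sigma^2)$ errors and any $\delta\in(0,1]$, we get leading constant $1+\delta$ and remainder $C_\delta\sigma^2(D(\hat\lambda)+t)/n_V$, where $C_\delta$ depends only on $\delta$.

*Proof Sketch.* Each fit nearly minimizes the training criterion at a nearby point of a fine grid. It therefore suffices to control the convex set $S$ of near-minimizers at each grid point. A convex set that overfits the validation responses must also be able to pass exactly through many of them. But if a member of $S$ passes through some new points, it stays nearly optimal when those points are added to the training set. In the enlarged sample, all the new points then have tiny residuals. By exchangeability this is unlikely, unless many of the old points have tiny residuals too. □

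The same argument bounds the metric entropy $H(\rho,\mathcal G,\|\cdot\|_V)$, the logarithm of the smallest number of balls of radius $\rho$ that cover $\mathcal G$. Write $[v]_b$ for $v$ truncated to $[-b,b]$, and let

$$\mathcal G_d(T)=\{g^*+[\hat g_\lambda-g^*]_b:\ \lambda\in\Lambda,\ D(\lambda)\le d\}.$$

The truncation does not change fits that stay within $b$ of $g^*$.

**Theorem 2.** *Suppose Condition 1 holds and fix $d\ge1$. With probability at least $1-e^{-t}$,*

$$H(\rho,\mathcal G_d(T),\|\cdot\|_V)\le C(d+t)\qquad\text{for all }\rho\ge\frac Ch\sqrt{\frac{d+t}{n_V}}.$$

If $g^*$ is bounded, we also obtain a bound on the population error, with leading constant one.

**Condition 2.** We have $|g^*|\le G$, and Condition 1 holds with $b=2G$.

Under Condition 2 we use the truncated fits $\bar g_\lambda=[\hat g_\lambda]_G$. Put $R(\lambda)=\|\bar g_\lambda-g^*\|^2$, which is at most $\|\hat g_\lambda-g^*\|^2$. Let $C_1$ denote constants that depend only on $\sigma$, $G$ and $h$.

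**Theorem 3.** *Suppose Condition 2 holds, and let $\hat\lambda$ minimize $\|y-\bar g_\lambda\|_V^2$ over $\Lambda$. With probability at least $1-8e^{-t}$,*

$$\|\bar g_{\hat\lambda}-g^*\|\le\inf_{\lambda\in\Lambda}\|\bar g_\lambda-g^*\|+C_1\sqrt{\frac{D(\hat\lambda)+t}{n_V}}. \tag{5}$$

The quantity $D(\hat\lambda)$ is observed after tuning. We next give two ways to control it in advance.

#### 2.1.1 Continuous covariates

Let $0\in\Theta\subseteq\mathbb R^p$ and $g_\theta(x)=x^\top\theta$. Suppose that $P_j(0)=0$ and $\sum_jP_j(\theta)\ge|\theta|$. This holds for the lasso, group lasso and sparse group lasso, with pooled or separate penalty parameters, and for the nuclear norm.

**Lemma 1.** *Suppose $x$ has a density $f$. Let $B\ge\max(n_T,\ell,1/\lambda_{\min})$ be such that the conditional density of $y$ given $x$ is at most $B$, and*

$$\int\sup_{|v|\le1/B}f(x+v)\,dx\le B,\qquad\Pr\big(|(x,y)|>B\big)\le n_T^{-2}.$$

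*Then $\sup_{\lambda\in\Lambda}D(\lambda)\le CJ\log B$ with probability at least $1-3/n_T$.*

For example, let $x$ be any random vector in $[-1,1]^p$ plus independent uniform noise on $[-\tau,\tau]^p$, with $\tau\le1$. The integral is then at most $(1+1/(B\tau))^p$. For bounded $g^*$, Gaussian errors and a polynomial range $\Lambda$, the cost of tuning is therefore of order $J\log(np/\tau)/n_V$. No ridge term, sparsity or restricted eigenvalue condition is needed. This is in the spirit of the smoothed analysis of the lasso path by Li and Singer (2018).

#### 2.1.2 Arbitrary covariates

For general designs and nonparametric classes, one can add a multiple of $D(\lambda)$ to the validation loss. Then only the tuning dimension of the oracle matters. It is controlled by the degrees of freedom,

$$\mathrm{df}(\lambda)=\sigma^{-2}\sum_{i\in T}E[\epsilon_i\hat g_\lambda(x_i)].$$

**Corollary 1.** *Suppose $|g^*|\le G$, the errors are $N(0,\sigma^2)$ and independent of $x$, $0\in\Theta$, and $P_j(0)=0$. Fix $\delta\in(0,1/2]$, and let $\kappa$ be the constant in Lemma 5 below. If $\check\lambda$ minimizes $\|y-\bar g_\lambda\|_V^2+\kappa D(\lambda)/(\delta n_V)$ up to an error $1/n_V$, then*

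$$ER(\check\lambda)\le\inf_{\lambda\in\Lambda}\Big\{(1+2\delta)ER(\lambda)+C_1\frac{\mathrm{df}(\lambda)+J\log(n_T\ell)}{\delta n_V}\Big\}.$$

The quantity $\sigma^2\mathrm{df}(\lambda)/n_T$ equals $E\langle\epsilon,\hat g_\lambda-g^*\rangle_T$. This is the empirical process term that one already bounds when deriving the oracle's rate.

### 2.2 Cross-Validation

Partition the data into $K\ge2$ folds of size $n_V$. Let $\bar g_\lambda^{(k)}$ and $D^{(k)}(\lambda)$ be computed with fold $k$ left out. Let $\hat\lambda$ minimize the average of the $K$ validation losses. Following Lecué and Mitchell (2012), we average the $K$ fitted models.

**Corollary 2.** *Under Condition 2, for every $\delta\in(0,1/2]$,*

$$E\Big\|\frac1K\sum_{k=1}^K\bar g^{(k)}_{\hat\lambda}-g^*\Big\|^2\le(1+2\delta)\inf_{\lambda\in\Lambda}E\|\bar g^{(1)}_\lambda-g^*\|^2+\frac{C_1}{\delta n_V}\,E\Big[\frac1K\sum_{k=1}^KD^{(k)}(\hat\lambda)\Big].$$

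## 3 A Matching Lower Bound

**Theorem 4.** *Let $J=2m$, and let $d=mq\le n$ for positive integers $m$ and $q$. Let $\Lambda=[1/2,2]^J$ and let the errors be $N(0,1)$. There are a covariate distribution, a finite dictionary, $J$ weighted $\ell_1$ penalties, and a set $\mathcal F$ of functions bounded by one, with the following properties.*

1. *For each $g^*\in\mathcal F$, some nonrandom $\lambda\in\Lambda$ has $E\|\hat g_\lambda-g^*\|^2\le CJ/n$.*
2. *Every estimator $\tilde g$ based on all $n$ observations has $\max_{g^*\in\mathcal F}E\|\tilde g-g^*\|^2\ge d/(4n)$.*
3. *For each $g^*\in\mathcal F$, with probability at least $1-2/n-e^{-d}$, every $\lambda\in\Lambda$ satisfies*
$$N(\lambda,n^{-9})\le3d\qquad\text{and}\qquad N(\lambda,n^{-18}16^{-q})\le2J.$$

Take $q\ge\log n$ with $n$ large. By part 3, $\sup_\lambda D(\lambda)\le Cd$. By parts 1 and 2, every method loses order $d/n$ against the oracle. So the remainder in Theorem 3 has the minimax order when $n_V$ is proportional to $n$.

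Each term of (3) is needed separately. The first bound in part 3 shows that the count of small residuals must enter linearly. The second shows that $J\log(1/\eta)$ is needed even when this count is at most $2J$. The choice $J=2$, $q=n$ gives an oracle error of order $1/n$, while every tuning method has worst-case error at least $1/4$.

The dictionary is exponentially large in $q$, but dimension is not the cause. The same fits arise from the convex set $\{(g_\theta,z):z_j\ge P_j(\theta)\text{ for all }j\}$ with the linear penalties $z_j$. In our construction this set has dimension at most $n^3+2J$.

## 4 Discussion

Feng and Simon (2016) argued that extra penalty parameters are cheap, against a common belief that they lead to severe overfitting. For convex penalties, the training residuals tell us when their conclusion is guaranteed. If the selected model nearly interpolates only $O(J\log n)$ points, each parameter costs order $\log n/n$. If it interpolates many more, two parameters can already be too many.

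The results have limits. Condition 1 excludes discrete responses, and the penalties may not depend on the data. The constants are not practical: for Gaussian errors, $1/h$ grows like $e^{b^2/(2\sigma^2)}$. We also do not analyze the model refitted on all the data.

The inequalities behind our theorems hold simultaneously over $\Lambda$, so they also apply to local minima. The proof of Theorem 1 shows that any $\hat\lambda$ whose validation loss is no larger than that of a fixed starting value $\lambda_0$ satisfies (4), with the infimum replaced by the error at $\lambda_0$. Finding a good minimum efficiently is a separate problem.

## 5 The Proof

### 5.1 Overfitting and interpolation

The first lemma is a weighted form of the Steiner formula for the $\ell_1$ norm (Leinster 2012). A function on $\mathbb R$ is *quasi-concave* if its upper level sets are intervals.

**Lemma 2.** *Let $Q\subseteq\mathbb R^m$ be convex. Let $\psi_1,\dots,\psi_m$ be independent random functions on $\mathbb R$ that are nonnegative, continuous and quasi-concave. Let $Y_1,\dots,Y_m$ be independent random variables. Suppose that for every $i$ and every nonempty interval $I$,*

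$$E\sup_{v\in I}\psi_i(v)\le1+\tfrac12\Pr(Y_i\in I). \tag{6}$$

*Then*

$$E\sup_{v\in Q}\prod_{i=1}^m\psi_i(v_i)\le\sum_{A\subseteq\{1,\dots,m\}}2^{-|A|}\Pr(\text{some }v\in Q\text{ has }v_i=Y_i\text{ for all }i\in A).$$

*Proof.* Define a measure $\nu_i$ on intervals as the image of (probability) $\times$ (Lebesgue measure on $z>0$) under the map $(\psi_i,z)\mapsto\{\psi_i>z\}$. Since $\psi_i(v)=\int_0^\infty1\{\psi_i(v)>z\}\,dz$, the left side is at most

$$\int1\{Q\cap(I_1\times\dots\times I_m)\ne\emptyset\}\,d\nu_1(I_1)\cdots d\nu_m(I_m). \tag{7}$$

Let $\nu_i'$ be a unit mass at the interval $\mathbb R$ plus one half of the law of the one-point interval $\{Y_i\}$. The intervals that meet a given nonempty interval $I$ have $\nu_i$-measure $E\sup_I\psi_i$. By (6), their $\nu_i'$-measure is at least as large.

Fix $I_j$ for $j\ne i$. The indicator in (7) says that $I_i$ meets the set $\{v_i:v\in Q,\ v_j\in I_j\text{ for }j\neq i\}$. By convexity this set is an interval, possibly empty. So by Tonelli's theorem, replacing $\nu_i$ with $\nu_i'$ cannot decrease (7). Make this replacement for each $i$ in turn, and expand the product of the $\nu_i'$. □

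Now fix $\mu\in\Lambda$ and $\gamma\in(0,1]$. For any finite data set $U$, let $r(\theta|U)=(y_i-g_\theta(x_i))_{i\in U}$ and

$$F(\theta|U)=|r(\theta|U)|^2+2n_T\sum_j\mu_jP_j(\theta),\qquad F^*(U)=\inf_{\theta\in\Theta} F(\theta|U).$$

The factor $2n_T$ does not change with $U$. Evaluating $F$ at the midpoint of $\theta$ and $\theta'$ gives

$$|r(\theta|U)-r(\theta'|U)|^2\le2\{F(\theta|U)-F^*(U)\}+2\{F(\theta'|U)-F^*(U)\}.$$

Hence the residual vectors of all minimizing sequences have a common limit $r^*(U)$, and

$$|r(\theta|U)-r^*(U)|^2\le2\{F(\theta|U)-F^*(U)\}\qquad\text{for all }\theta\in\Theta. \tag{8}$$

Define $s(U)=\sqrt{2\gamma F^*(U)}$ and

$$S=\{\theta:F(\theta|T)\le(1+\gamma)F^*(T)\},\qquad N^*=\#\{i\in T:|r_i^*(T)|\le4s(T)\}.$$

The set $S$ is convex. The counting step in the next proof is in the tradition of Clarkson and Shor (1989) and Campi and Garatti (2018), who count the constraints that determine a solution. Here we count observations that have almost no influence on it.

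**Lemma 3.** *For $A\subseteq V$ with $|A|=a$ and any integer $k\ge0$,*

$$\Pr\big(N^*\le k,\text{ and some }\theta\in S\text{ has }g_\theta(x_i)=y_i\text{ for all }i\in A\big)\le\binom{k+a}{a}\Big/\binom{n_T+a}{a}.$$

*Proof.* Let $U=T\cup A$ and $Z=\{i\in U:|r_i^*(U)|\le s(U)\}$. Suppose the event occurs, and take such a $\theta$. Then

$$F^*(T)\le F^*(U)\le F(\theta|U)=F(\theta|T)\le(1+\gamma)F^*(T).$$

It follows that $s(T)\le s(U)\le\sqrt2\,s(T)$. By (8), both $|r(\theta|U)-r^*(U)|$ and $|r(\theta|T)-r^*(T)|$ are at most $s(T)$.

Since $\theta$ has zero residuals on $A$, we get $A\subseteq Z$. Each $i\in Z\cap T$ has $|r_i^*(T)|\le(\sqrt2+2)s(T)\le4s(T)$, so $|Z|\le k+a$.

The set $Z$ is defined symmetrically in the observations of $U$. Therefore $\Pr(A'\subseteq Z,\ |Z|\le k+a)$ is the same for all subsets $A'\subseteq U$ of size $a$. These $\binom{n_T+a}{a}$ probabilities sum to at most $\binom{k+a}{a}$. □

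### 5.2 An exponential inequality

We pass to the continuum by a grid of approximate solutions, as in Giesen et al. (2012). There is a set $\Lambda_\gamma\subseteq\Lambda$ with at most $(2\ell/\gamma)^J$ points such that each $\lambda\in\Lambda$ has a neighbor $\mu\in\Lambda_\gamma$ with $\max_j|\log(\lambda_j/\mu_j)|\le\gamma/4$. The criteria at $\lambda$ and $\mu$ differ by a factor of at most $e^{\gamma/4}$, and $e^{\gamma/2}\le1+\gamma$. So for this neighbor,

$$\hat\theta_\lambda\in S,\qquad|r(\hat\theta_\lambda|T)-r^*(T)|\le s(T),\qquad F^*(T)\le4n_TL(\lambda). \tag{9}$$

For each $x$, let $W(x)$ be a nonempty closed subinterval of $[-b,b]$. Let $u_\lambda(x)$ be the point of $W(x)$ nearest to $\hat g_\lambda(x)-g^*(x)$. Let the $\omega_i$ be either the errors $\epsilon_i$, or i.i.d. variables independent of the data.

Call $\phi(\omega,u)$ *admissible* if it is continuously differentiable and quasi-concave in $u$, and if for all $x$ and all $|u|\le b$,

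$$E[e^{\phi(\omega,u)}\mid x]\le1,\qquad E\big[\,|\partial_ue^{\phi(\omega,u)}|\ \big|\ x\big]\le h/2. \tag{10}$$

**Lemma 4.** *Under Condition 1, every admissible $\phi$ satisfies*

$$E\sup_{\lambda\in\Lambda}\exp\Big\{\sum_{i\in V}\phi(\omega_i,u_\lambda(x_i))-26D(\lambda)\Big\}\le1.$$

*In particular, with probability at least $1-e^{-t}$, the sum is at most $\Delta(\lambda):=26D(\lambda)+t$ for all $\lambda$.*

*Proof.* Condition on $T$ and the validation covariates. Let $\pi_i(v)$ be the point of $W(x_i)$ nearest to $v-g^*(x_i)$, and put $\psi_i(v)=\exp\phi(\omega_i,\pi_i(v))$. Since $\pi_i$ is monotone, $\psi_i$ is quasi-concave.

For a nonempty interval $I$, the interior of the interval $\pi_i(I)$ lies in both $I-g^*(x_i)$ and $[-b,b]$. Bound the supremum of $e^\phi$ over $\pi_i(I)$ by its value at one point plus the integral of $|\partial_ue^\phi|$. Then (10) and Condition 1 give

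$$E\sup_I\psi_i\le1+\tfrac h2\,\mathrm{length}(\pi_i(I))\le1+\tfrac12\Pr(y_i\in I\mid x_i).$$

So Lemma 2 applies to $Q=\{(g_\theta(x_i))_{i\in V}:\theta\in S\}$ with $Y_i=y_i$. Define

$$X_{\gamma,\mu,k}=1\{N^*\le k\}\,\sup_{\theta\in S}\prod_{i\in V}\psi_i(g_\theta(x_i)).$$

Remove the conditioning, and use Lemma 3 and $n_V\le n_T$:

$$EX_{\gamma,\mu,k}\le\sum_{a=0}^{n_V}2^{-a}\binom{n_V}{a}\frac{\binom{k+a}{a}}{\binom{n_T+a}{a}}\le\sum_{a\ge0}2^{-a}\binom{k+a}{a}=2^{k+1}.$$

Since $\sum_{k\ge0}2^{k+1}e^{-k}<8$, the variable

$$X=\sum_{\gamma\in\{1/2,1/4,\dots\}}\ \sum_{\mu\in\Lambda_\gamma}\ \sum_{k\ge0}\frac{\gamma e^{-k}}{8|\Lambda_\gamma|}X_{\gamma,\mu,k}$$

has mean at most one.

Given $\lambda$ and $\eta\in(0,1]$, choose a dyadic $\gamma$ with $\eta/(400n_T)<\gamma\le\eta/(200n_T)$. Let $\mu\in\Lambda_\gamma$ be a neighbor of $\lambda$. By (9), each point counted by $N^*$ has squared residual under $\hat g_\lambda$ at most

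$$25s(T)^2\le200\gamma n_TL(\lambda)\le\eta L(\lambda).$$

Thus $N^*\le k:=N(\lambda,\eta)$. Since $\hat\theta_\lambda\in S$,

$$\sum_{i\in V}\phi(\omega_i,u_\lambda(x_i))\le\log X+k+\log\frac{8|\Lambda_\gamma|}{\gamma}\le\log X+N(\lambda,\eta)+2J\log\frac{3200\,n_T\ell}{\eta}.$$

The last term is at most $26J\log(n_T\ell/\eta)$, because $3200\le n_T^{12}$. Take the infimum over $\eta$. □

We will use four admissible functions. Write $u_+$ and $u_-$ for the positive and negative parts of $u$.

| | $\phi$ | Parameters |
|---|---|---|
| (a) | $\pm\alpha\epsilon u-\alpha^2\sigma^2u^2$ | $0<\alpha\le h/(4\sigma)$ |
| (b) | $\alpha(\epsilon^2/\sigma^2-2)u_\pm^2$ | $\alpha=h/(24b)$ |
| (c) | $\alpha(\xi-\delta')u_\pm^2$ | $\xi$ a random sign, $0<\delta'\le1$, $\alpha=\min\{\delta'/b^2,\ h/(8b)\}$ |
| (d) | $\alpha\xi u-\alpha^2u^2/2$ | $\xi\sim N(0,1)$, $\alpha=h/2$ |

Each is concave or monotone in $u$. For (d), $Ee^\phi=1$ and $E|\partial_ue^\phi|=\alpha E|\xi|\le h/2$. For the others, by Cauchy–Schwarz it suffices that, given $x$, we have $Ee^{2\phi}\le1$ and $\partial_u\phi$ has $L^2$ norm at most $h/2$. Recall that $hb\le1/2$.

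- For (a), the first property is Condition 1. The norm is at most $\alpha\sigma(1+2\alpha\sigma b)\le h/2$.
- For (b), use the sub-Gaussian bound $Ee^{v\epsilon^2/\sigma^2}\le(1-2v)^{-1/2}\le e^{2v}$ with $v=2\alpha u_\pm^2\le1/24$. Since $E\epsilon^4\le16\sigma^4$, the norm is at most $12b\alpha=h/2$.
- For (c), $Ee^{2\phi}\le\exp(2\alpha^2u_\pm^4-2\alpha\delta'u_\pm^2)\le1$. The norm is at most $4b\alpha\le h/2$.

### 5.3 Proof of Theorem 1

Take $W(x)=[-b,b]$. For a given $\lambda$, let $e$ and $u$ be the vectors of values of $\hat g_\lambda-g^*$ and $u_\lambda$ on $V$, and write $\Delta=\Delta(\lambda)$. Apply Lemma 4 to (a) with $\alpha=h/(4\sigma)$ and to (b), with both signs. With probability at least $1-4e^{-t}$, for all $\lambda$,

$$\Big|\sum_i\epsilon_iu_i\Big|\le\frac{\sigma}{8b}|u|^2+\frac{4\sigma\Delta}{h},\qquad\sum_i\epsilon_i^2u_i^2\le2\sigma^2|u|^2+\frac{48\sigma^2b\Delta}{h}.$$

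Both $|u_i|$ and $|e_i-u_i|$ are at most $|e_i|$, and $e_i\ne u_i$ only where $u_i^2=b^2$. Hence

$$\Big|\sum_i\epsilon_i(e_i-u_i)\Big|\le\frac\sigma b|e|^2+\frac{1}{4\sigma b}\sum_i\epsilon_i^2u_i^2\le\frac{3\sigma}{2b}|e|^2+\frac{12\sigma\Delta}{h}.$$

Adding the two bounds gives, for all $\lambda$,

$$|\langle\epsilon,\hat g_\lambda-g^*\rangle_V|\le\frac{2\sigma}{b}\|\hat g_\lambda-g^*\|_V^2+\frac{16\sigma\Delta(\lambda)}{hn_V}.$$

Given $T$ and the validation covariates, choose $\tilde\lambda$ attaining the infimum in (4) to within $\sigma/(hn_V)$. By the Chernoff bound, with probability at least $1-e^{-t}$,

$$-\langle\epsilon,\hat g_{\tilde\lambda}-g^*\rangle_V\le\frac{2\sigma}{b}\|\hat g_{\tilde\lambda}-g^*\|_V^2+\frac{\sigma bt}{4n_V}.$$

Expand $\|y-\hat g_{\hat\lambda}\|_V^2\le\|y-\hat g_{\tilde\lambda}\|_V^2+\zeta$ and insert the last two displays. With $z=4\sigma/b\le1/2$, and since $b\le1/(2h)$,

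$$(1-z)\|\hat g_{\hat\lambda}-g^*\|_V^2\le(1+z)\|\hat g_{\tilde\lambda}-g^*\|_V^2+\frac{C\sigma\Delta(\hat\lambda)}{hn_V}+\zeta.$$

Divide by $1-z$ and use $(1+z)/(1-z)\le1+4z$. □

### 5.4 Proof of Theorem 2

Take $W(x)=[-b,b]$ and let $Q=\{\frac h2(u_\lambda(x_i))_{i\in V}:D(\lambda)\le d\}$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{n_V}$, and put

$$\mathcal W=E_\xi\sup_{v\in Q}e^{\xi^\top v-|v|^2/2}=\int\sup_{v\in Q}\varphi(z-v)\,dz.$$

This is the Wills functional of $Q$, up to scaling (Vitale 1996; Mourtada 2023). By Lemma 4 for (d) and Markov's inequality, $\mathcal W\le e^\Delta$ with probability at least $1-e^{-t}$, where $\Delta=26d+t$.

On this event, suppose $Q$ contains $M=\lfloor2e^\Delta\rfloor+1\le3e^\Delta$ points at mutual distances greater than $r=\sqrt{8(\Delta+\log6)}$. A standard Gaussian vector centered at one of them is strictly closest to that point with probability at least $1-Me^{-r^2/8}\ge1/2$. Integrating over these disjoint regions gives $\mathcal W\ge M/2>e^\Delta$, a contradiction.

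So a maximal $r$-separated subset of $Q$ has at most $2e^\Delta$ points. It yields a cover of $\mathcal G_d(T)$ with radius $2r/(h\sqrt{n_V})$. □

### 5.5 Proof of Theorem 3 and the corollaries

Let $\hat R(\lambda)=\|y-\bar g_\lambda\|_V^2-\|\epsilon\|_V^2$. For fixed $\lambda$, its conditional mean given $T$ is $R(\lambda)$.

**Lemma 5.** *Under Condition 2 there is a constant $\kappa=\kappa(\sigma,G,h)$ such that, for each $\delta\in(0,1]$, with probability at least $1-4e^{-t}$,*

$$|\hat R(\lambda)-R(\lambda)|\le\delta R(\lambda)+\kappa\frac{D(\lambda)+t}{\delta n_V}\qquad\text{for all }\lambda\in\Lambda. \tag{11}$$

*For a single $\lambda$ that depends only on $T$, the same holds with $D(\lambda)$ replaced by zero.*

*Proof.* Take $W(x)=[-G-g^*(x),\,G-g^*(x)]$, so that $u_\lambda=\bar g_\lambda-g^*$. Let $\delta'=\delta/10$, and take $\alpha$ as in (c). We use symmetrization with an offset, as in Wegkamp (2003) and Liang et al. (2015). For either sign, consider

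$$E\sup_\lambda\exp\Big\{\frac{\alpha n_V}{4}\Big[\pm\big(\|u_\lambda\|^2-\|u_\lambda\|_V^2\big)-\delta'\big(\|u_\lambda\|^2+\|u_\lambda\|_V^2\big)\Big]-26D(\lambda)\Big\}.$$

By Jensen's inequality, this does not decrease if $n_V\|u_\lambda\|^2$ is replaced by $\sum_iu_\lambda^2(x_i')$ for an independent sample $(x_i')$. Swapping each pair $x_i,x_i'$ at random turns the exponent into

$$\frac\alpha4\sum_i\big[(\xi_i-\delta')u_\lambda^2(x_i')+(-\xi_i-\delta')u_\lambda^2(x_i)\big]-26D(\lambda).$$

Since $u^2=u_+^2+u_-^2$, this is the average of four exponents of the form in Lemma 4, each of type (c). By convexity of the exponential, the expectation is at most one.

Also apply Lemma 4 to (a), with parameter $\min\{\delta'/\sigma^2,h/(4\sigma)\}$. With probability at least $1-4e^{-t}$, for all $\lambda$,

$$\big|\|u_\lambda\|^2-\|u_\lambda\|_V^2\big|\le\delta'\big(\|u_\lambda\|^2+\|u_\lambda\|_V^2\big)+\frac{C_1\Delta(\lambda)}{\delta n_V},\qquad|\langle\epsilon,u_\lambda\rangle_V|\le\delta'\|u_\lambda\|_V^2+\frac{C_1\Delta(\lambda)}{\delta n_V}.$$

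The first bound implies $\|u_\lambda\|_V^2\le2R(\lambda)+2C_1\Delta(\lambda)/(\delta n_V)$. Since $\hat R(\lambda)=\|u_\lambda\|_V^2-2\langle\epsilon,u_\lambda\rangle_V$ and $7\delta'\le\delta$, we obtain (11).

For a single $\lambda$, repeat the argument with Lemma 4 replaced by $E\exp\sum_i\phi(\omega_i,u_\lambda(x_i))\le1$, which follows directly from (10). □

*Proof of Theorem 3.* Choose $\tilde\lambda$, depending only on $T$, with $R(\tilde\lambda)\le\inf_\lambda R(\lambda)+1/n_V$. Apply both parts of Lemma 5 for $\delta=2^{-1},\dots,2^{-n_T}$, with $t+\log n_T$ in place of $t$. Put $z=(D(\hat\lambda)+t)/n_V$. We have $\hat R(\hat\lambda)\le\hat R(\tilde\lambda)$ and $\log n_T\le D(\hat\lambda)$. So with probability at least $1-8e^{-t}$, for all these $\delta$,

$$R(\hat\lambda)\le(1+4\delta)R(\tilde\lambda)+C_1z/\delta.$$

Because $R(\tilde\lambda)\le b^2$, the number $\min\{1/2,\ b(z/R(\tilde\lambda))^{1/2}\}$ is at least $2^{-n_T}$. Choose $\delta$ within a factor of two of it. Then $R(\hat\lambda)\le R(\tilde\lambda)+C_1(zR(\tilde\lambda))^{1/2}+C_1z$, and (5) follows on taking square roots. □

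Integrating over $t$ in Lemma 5 gives a random variable $Z\ge0$ with $EZ\le4$ such that

$$(1-\delta)R(\lambda)\le\hat R(\lambda)+\kappa\frac{D(\lambda)+Z}{\delta n_V}\qquad\text{for all }\lambda. \tag{12}$$

*Proof of Corollary 1.* Apply (12) at $\check\lambda$, compare the criterion with its value at a fixed $\lambda$, and take expectations:

$$(1-\delta)ER(\check\lambda)\le ER(\lambda)+\kappa\frac{ED(\lambda)+4}{\delta n_V}+\frac1{n_V}.$$

It remains to bound $ED(\lambda)$. Let $\hat y$ and $\hat y'$ be the fitted training values for response vectors $y$ and $y'$. The optimality conditions for (2) give $|\hat y-\hat y'|^2\le(y-y')^\top(\hat y-\hat y')$. So $\hat y_i$ and $r_i=y_i-\hat y_i$ are nondecreasing Lipschitz functions of $y_i$, with derivatives summing to one. Integrating first over $y_i$,

$$\Pr(|r_i|\le\sigma/n_T)\le E\Big[1\{|r_i|\le\sigma/n_T\}\frac{\partial r_i}{\partial y_i}\Big]+E\frac{\partial\hat y_i}{\partial y_i}\le\frac{2}{\sqrt{2\pi}\,n_T}+E\frac{\partial\hat y_i}{\partial y_i}.$$

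By Gaussian integration by parts (Stein 1981), the last terms sum to $\mathrm{df}(\lambda)$. Take $\eta=\sigma^2/\{n_T^2(\sigma^2+L(\lambda))\}$ in (3). Then $EN(\lambda,\eta)\le\mathrm{df}(\lambda)+1$. Since $L(\lambda)\le\frac12\|y\|_T^2$, Jensen's inequality gives $E\log(1/\eta)\le2\log n_T+C_1$. Hence $ED(\lambda)\le\mathrm{df}(\lambda)+C_1J\log(n_T\ell)$. Finally, $1/(1-\delta)\le1+2\delta$. □

*Proof of Corollary 2.* Apply (12) at $\hat\lambda$ in each fold, and average. The average of the $\hat R(\hat\lambda)$ is at most the average of the $\hat R(\lambda)$ for any fixed $\lambda$. The latter has mean $E\|\bar g_\lambda^{(1)}-g^*\|^2$. Take expectations and use the convexity of $\|\cdot\|^2$. □

### 5.6 Proof of Lemma 1

Outside an event of probability $2/n_T$, all training rows $(x_i,y_i)$ have norm at most $B$, and the first has $|y_1|\ge B^{-3}$. We work on this event.

*Every fit has a residual of size at least $B^{-3}$.* This is clear if $\hat\theta_\lambda=0$. Otherwise, compare $\hat\theta_\lambda$ with $(1-v)\hat\theta_\lambda$ and let $v\downarrow0$. This gives

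$$\lambda_{\min}|\hat\theta_\lambda|\le\sum_j\lambda_jP_j(\hat\theta_\lambda)\le\langle y-\hat g_\lambda,\hat g_\lambda\rangle_T\le B|\hat\theta_\lambda|\max_{i\in T}|y_i-\hat g_\lambda(x_i)|,$$

which proves the claim.

*Reduction to the grid.* Let $k=3J$, $\gamma=B^{-2c}$ and $s_0=B^{2-c}$, where $c\ge6$ is an absolute constant chosen below. It suffices to show that $N(\lambda,\gamma)\le k$ for all $\lambda$, so we may assume $k<n_T$.

Both $s(T)$ and $\sqrt{\gamma L(\lambda)}$ are at most $s_0$. By (9), if some $N(\lambda,\gamma)\ge k$, then there are $\mu\in\Lambda_\gamma$ and distinct indices $i_0,\dots,i_k$ such that $r^*=r^*(T)$ satisfies

$$|r^*_{i_0}|\ge B^{-3}/2,\qquad|r^*_{i_j}|\le2s_0\quad(1\le j\le k). \tag{13}$$

Fix $\mu$ and the indices. Let $\mathcal E$ be the set of $n_T\times(p+1)$ data matrices that satisfy (13) and whose rows have norm at most $B$.

*Rotating the data.* For $\alpha\in[0,B^{-4}]^k$, let $O_\alpha$ rotate the coordinate planes $(i_0,i_1),\dots,(i_0,i_k)$ in turn, by the angles $\alpha_1,\dots,\alpha_k$. Multiplying a data matrix $M$ by $O_\alpha$ preserves both Lebesgue measure and the training criterion, and $r^*(O_\alpha M)=O_\alpha r^*(M)$.

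If $O_\alpha M\in\mathcal E$, the corresponding rows of $M$ and $O_\alpha M$ differ by at most $kB^{-4}\sqrt{n_T}\,B\le1/B$. So the density of each of the $k+1$ rotated rows is at most

$$B\,1\{|y|\le2B\}\sup_{|v|\le1/B}f(x+v),$$

where $(x,y)$ is the row before rotation. This function has integral at most $4B^3$. Changing variables and averaging over $\alpha$ gives

$$\Pr(\mathcal E)\le(4B^3)^{k+1}B^{4k}\sup_{r\in\mathbb R^{n_T}}\mathrm{Leb}\{\alpha:O_\alpha r\text{ satisfies (13)}\}.$$

Suppose $O_\alpha r$ satisfies (13). Undoing the rotations one at a time shows that, at every stage, coordinate $i_0$ has size at least

$$\tfrac12B^{-3}(1-kB^{-4})-2s_0kB^{-4}\ge B^{-3}/4.$$

Given $\alpha_1,\dots,\alpha_{j-1}$, the final value of coordinate $i_j$ is therefore a sinusoid in $\alpha_j$ with amplitude at least $B^{-3}/4$. It lies in $[-2s_0,2s_0]$ only for a set of angles of length at most $CB^3s_0$. Hence $\Pr(\mathcal E)\le B^{(C-c)k}$, with $C$ independent of $c$.

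There are at most $B^{(2+2c)J}$ grid points and $B^{2k}$ choices of indices. Since $k=3J$, the union bound is at most $B^{(C-c)J}$, for a larger absolute $C$. This is at most $1/n_T$ when $c$ is large enough. □

### 5.7 Proof of Theorem 4

*Construction.* The covariate space has $m$ blocks, each of probability $1/m$. A block consists of $q$ *cells* and one further point, its *anchor*. Each cell has probability $1/(2n)$, spread uniformly over $n^2$ points. Since $d\le n$, each anchor has probability at least $1/(2m)$.

Let $M=2^q$. For block $j$, let $f_{j,0},\dots,f_{j,M-1}$ be all the functions that vanish outside the block, equal $1$ at its anchor, and equal a constant sign on each of its cells. The dictionary consists of these functions, with coefficients $\beta_{j,k}$, and the indicators of the non-anchor points, which we call *spikes*. Put

$$n_TP_{2j-1}=\sum_k2^{k/M}|\beta_{j,k}|,\qquad n_TP_{2j}=\sum_k2^{-k/M}|\beta_{j,k}|.$$

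Add to $n_TP_1$ the $\ell_1$ norm of the spike coefficients, multiplied by $\tau=1/(20n^3M^2)$. Let $\mathcal F$ consist of the $2^d$ functions $\sum_jf_{j,k_j}$.

*Optimality conditions.* Fix $\lambda\in\Lambda$ and a minimizer, with training residuals $r_i$. At any non-anchor point, the residuals sum to at most $\lambda_1\tau\le2\tau$ in absolute value. The value $\lambda_1\tau$ is attained if the spike coefficient is nonzero. Put

$$c_{j,k}=\sum_{i\in T}r_if_{j,k}(x_i),\qquad w_{j,k}=\lambda_{2j-1}2^{k/M}+\lambda_{2j}2^{-k/M}.$$

Then $|c_{j,k}|\le w_{j,k}$, with equality if $\beta_{j,k}\ne0$. All the $f_{j,k}$ agree at the anchor, so $|c_{j,k}-c_{j,k'}|\le4n\tau$. Hence

$$\beta_{j,k}\neq0\quad\Longrightarrow\quad w_{j,k}\le\min_{k'}w_{j,k'}+4n\tau<\min_{k'}w_{j,k'}+\frac{(\log2)^2}{2M^2}. \tag{14}$$

*Part 1.* For $g^*=\sum_jf_{j,k_j}$, take $\lambda_{2j-1}=2^{-k_j/M}$ and $\lambda_{2j}=2^{k_j/M}$. Then $w_{j,k_j}=2$, and all other weights in the block are at least $2+(\log2)^2/M^2$. By (14), only $\beta_j:=\beta_{j,k_j}$ can be nonzero.

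Let $n_j$ be the number of training points at anchor $j$. If $n_j=0$, then $|c_{j,k_j}|\le2n\tau<2$, so $\beta_j=0$. Otherwise the residuals at the anchor sum to at most $2+2n\tau\le3$ in absolute value, so $\beta_j$ is within $3/n_j$ of the mean response there. Since $n_j$ is binomial and $n_T\ge n/2$,

$$E(\beta_j-1)^2\le C\,E\frac1{1+n_j}\le\frac{Cm}{n}.$$

In block $j$, the error of the fit is $|\beta_j-1|$ at the anchor and at every point without training data. The non-anchor points with training data have total probability at most $1/(2n^2)$. At each of them the fit is within $2\tau$ of the mean response, so its mean squared error given the covariates is at most $3$. This proves part 1.

*Part 2.* Draw $g^*$ uniformly from $\mathcal F$, so that its signs on the $d$ cells are independent. A given cell contains no observation with probability $(1-1/(2n))^n\ge1/2$. In that case its sign is independent of the data, and any estimator has mean squared error at least one there. Summing over cells, the Bayes risk is at least $d/(4n)$.

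*Part 3.* Consider the following four events for the training set.

- No non-anchor point occurs twice. This fails with probability at most $1/(8n)$.
- Any two responses differ by more than $n^{-3}$. This fails with probability at most $1/(2n)$.
- We have $\frac12\|y\|_T^2\le n$, and so $L(\lambda)\le n$ for all $\lambda$. By Markov's inequality, this fails with probability at most $1/n$.
- At most $2d$ observations fall in cells. Their number is binomial with mean at most $d/2$, so this fails with probability at most $e^{-d}$.

Assume all four. For $\eta=n^{-9}$, a counted residual has size at most $n^{-4}$. So at most one observation per anchor is counted, and $N(\lambda,\eta)\le m+2d\le3d$.

For $\eta=n^{-18}16^{-q}$, a counted residual has size less than $\tau/2$. So it cannot occur at a point whose spike coefficient is nonzero. Since $w_{j,k}\ge1$, the second differences of $k\mapsto w_{j,k}$ are at least $(\log2)^2/M^2$. If two indices with nonzero coefficients were not adjacent, some index between them would violate (14). So each block has at most two nonzero $\beta_{j,k}$, and away from its nonzero spikes the fit takes at most four values on that block. Each value is within $\tau/2$ of at most one response. Hence $N(\lambda,\eta)\le4m=2J$. □
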